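# ALMOST EVERYWHERE CONVERGENCE FOR NESTED DATA-BASED HISTOGRAM DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a histogram may be refined if it is to converge at almost every point. The partitions are nested, their cells shrink to points, and the number of cells is bounded by a nondecreasing sequence $m_n$. When the cells are $d$-dimensional intervals and $m_n/n$ is nonincreasing, convergence holds with probability one for every density and every data-based rule if and only if $\sum m_n n^{-2}\log\log n<\infty$. For predetermined partitions the exact condition is $\sum m_n n^{-2}<\infty$. For data-based convex cells and locally bounded densities it is $\sum m_n n^{-2}\log(e+n/m_n)<\infty$. In dimension six or more, the last statement fails if all densities are admitted.

AMS Subject Classification. Primary 62G07; Secondary 60F15, 60D05.

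Key Words: Data-based histogram, nested partitions, pointwise strong consistency, convex cells.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\ldots$ be i.i.d. vectors in $R^d$ with distribution $\mu$ and density $f$, and let $\mu_n$ be the empirical distribution of the first $n$. Let $K_n$ be a countable partition of $R^d$ into nonempty Borel sets, called cells, which may depend on the sample. Write

$|A|$, $D(A)$ = the Lebesgue measure and the diameter of $A$,

$I_n(x)$ = the cell of $K_n$ in which $x$ lies,

$C_{nt}$ = the number of cells of $K_n$ meeting $V_t=[-t,t]^d$.

The histogram estimate and the corresponding average of $f$ are

$$f_n(x)=\mu_n(I_n(x))/|I_n(x)|,\qquad Q_n(x)=\mu(I_n(x))/|I_n(x)|. \tag{1}$$

Both are taken to be zero on cells of zero or infinite volume. An interval is a product of $d$ one-dimensional intervals. We call $(K_n)$ *nested* if each cell of $K_{n+1}$ lies in a cell of $K_n$, as happens when a tree is grown while the observations arrive. We call it *shrinking* if

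$$\lim_{n\to\infty}D(I_n(x))=0\quad\text{for a.e. }x. \tag{2}$$

Chen and Zhao [2] showed that $\int|f_n-f|\to0$ a.s. for shrinking partitions into intervals with $C_{nt}=o(n/\log n)$. Zhao, Krishnaiah and Chen [13] treated $L_r$-norms. Lugosi and Nobel [10] gave combinatorial conditions for cells of general shape, which on the line require only $o(n)$ cells.

The pointwise results known to us restrict the size of the individual cells or windows instead. For kernel and nearest neighbor estimates the critical number of observations in a window is of order $\log\log n$ (Deheuvels [4], Devroye [5]). Gordon and Olshen [6] studied regression on recursive partitions with many observations in every cell, and Olshen [11] showed that almost sure convergence can fail for such rules through the failure of differentiation of integrals.

We ask which conditions on the *number* of cells give $f_n(x)\to f(x)$ almost everywhere. Some connection between successive partitions is indispensable. On the line, intervals of lengths $1/(n\log n)$ can cover each point infinitely often. Cutting $K_n$ at the ends of the $n$th interval costs two cells, and on that interval $f_n$ is then either zero or at least $\log n$.

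For nested partitions the answer involves the following three conditions on a nondecreasing sequence of real numbers $m_n\ge1$. Each implies the next.

$$\sum_{n\ge3} \frac{m_n}{n^2}\log\log n<\infty, \tag{3}$$

$$\sum_{n\ge1} \frac{m_n}{n^2}\log\Big(e+\frac n{m_n}\Big)<\infty, \tag{4}$$

$$\sum_{n\ge1} \frac{m_n}{n^2}<\infty. \tag{5}$$

**Theorem 1.** For each density $f$ there is an event of probability one on which the following assertions hold for all nested shrinking sequences $(K_n)$ simultaneously.

(a) If the cells are intervals and $m_n=C_{nt}$ satisfies (3) for every $t>0$, then $f_n(x)\to f(x)$ for a.e. $x$.

(b) If the cells are convex and $m_n=C_{nt}$ satisfies (4) for every $t>0$, then $f_n(x)\to f(x)$ for a.e. $x$ having a neighborhood on which $f$ is bounded.

**Theorem 2.** Let $m_n\ge1$ be nondecreasing and let (4) fail. Then there are nested shrinking partitions $K_n=K_n(X_1,\ldots,X_n)$ into at most $m_n$ intervals such that, for every density $f$, with probability one,

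$$\limsup_{n\to\infty}f_n(x)=\infty\quad\text{for a.e. }x\text{ with }f(x)>0 .$$

**Corollary.** Let $m_n\ge1$ be nondecreasing and $m_n/n$ nonincreasing. Then (3) is necessary and sufficient in order that $f_n\to f$ a.e. with probability one, for every density and every nested shrinking data-based sequence of partitions into intervals with $C_{nt}=O(m_n)$ for each $t$.

The threshold is different when the partitions are chosen in advance.

**Theorem 3.** (a) Let $(K_n)$ be nonrandom, nested and shrinking, and let $m_n=C_{nt}$ satisfy (5) for every $t>0$. Then for every density, $f_n\to f$ a.e. with probability one.

(b) Let $m_n\ge1$ be nondecreasing and let (5) fail. Then there are nonrandom nested shrinking partitions into at most $m_n$ intervals such that, whatever the sample, $f_n(x)$ has a finite positive limit at no point $x$.

For example, let $m_n=n/\{\log n\,(\log\log n)^a\}$ for large $n$. The $L_1$ theorem of [2] applies for every $a>0$. For nested shrinking intervals, convergence almost everywhere is guaranteed exactly when $a>1$ if the partitions are predetermined, and exactly when $a>2$ if they are data-based. The dimension plays no part in these thresholds.

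An inequality uniform over all cells, such as those in [2], costs $\log n$ observations per cell and would put $\log n$ in place of $\log\log n$ in (3). For intervals we avoid this loss by working near a fixed point. For convex cells that is not enough, and the disjointness of the cells must be used.

Section 2 contains the lemmas and Section 3 the proof of Theorem 1. Theorems 2 and 3 are proved in Section 4. In Section 5 we show that the restriction on $f$ in Theorem 1(b) cannot be dropped when $d\ge6$.

## 2. SOME LEMMAS

The letters $c,C$ denote positive constants which may change from line to line. Bernstein's inequality for maxima of partial sums gives, for a Borel set $G$, $u\ge\mu(G)$ and $0<\eta\le1$,

$$P\Big\{\max_{2^{j-1}<n\le2^j}|\mu_n(G)-\mu(G)|>\eta u\Big\}\le2\exp(-\eta^22^ju/10). \tag{6}$$

**Lemma 1.** Let $f$ be any density and $0<\varepsilon<1$. There is $L=L(d,\varepsilon)\ge1$ such that, with probability one, for a.e. $x$ and all sufficiently large $j$,

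$$|\mu_n(A)-\mu(A)|\le\varepsilon(|A|+\mu(A)) \tag{7}$$

whenever $2^{j-1}<n\le2^j$ and $A$ is an interval containing $x$ with $D(A)\le1$ and $|A|\ge L2^{-j}\log j$.

*Proof.* Let $j\ge3$. For $k\in\{0,\ldots,j-1\}^d$ put

$$R_k(x)=\prod_{i=1}^d[x_i-2^{-k_i},\,x_i+2^{-k_i}],\qquad v_k=4^{-d}|R_k(x)|.$$

The side lengths of $A$ lie in $(2^{-j},1]$. Hence for some $k$,

$$A\subset R_k(x),\qquad 4^{-d}L2^{-j}\log j\le v_k\le|A|. \tag{8}$$

By Fubini's theorem $\int\mu(R_k(x))\,dx=4^dv_k$. Outside a set of $x$ of measure at most $j^{-2}$, we therefore have

$$\mu(R_k(x))\le j^{d+2}4^dv_k\quad\text{for all }k. \tag{9}$$

Thus a.e. $x$ satisfies (9) for all large $j$. Fix such an $x$.

In each coordinate, cut $R_k(x)$ into $q=j^{d+3}$ slabs of equal $\mu$-measure, using the least quantiles as cut points. The resulting grid determines at most $2(q+1)^{2d}$ open or closed intervals $G$. Apply (6) to each, with $u=v_k+\mu(G)$ and $\eta=\varepsilon/2$, for all $k$ satisfying the lower bound in (8). The sum of the probabilities is at most

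$$Cj^{\,d+2d(d+3)-\varepsilon^24^{-d}L/40},$$

which is summable if $L$ is large. Almost surely, none of these deviations occurs for large $j$.

An interval $A$ as in (8) lies between two grid intervals $A^-\subset A\subset A^+$, the first possibly empty, which differ within at most $2d$ slabs. By (9), $\mu(A^+\setminus A^-)\le\delta|A|$ with $\delta=2d4^d/j$. Consequently

$$|\mu_n(A)-\mu(A)|\le\tfrac\varepsilon2\big(|A|+\mu(A)+\delta|A|\big)+\delta|A|,$$

which gives (7) for large $j$. The grids depend measurably on $x$, so Fubini's theorem completes the proof. ∎

*Remark.* Lemma 1 is false for convex sets. For the uniform distribution on the unit square, split a small fixed disc about $x$ into sectors of area about $(\log n)/(2n)$. With probability tending to one, some sector is empty. The next two lemmas show that *disjoint* sets of this kind can cover only a small volume.

Let $B$ be the open unit ball of $R^d$. In the next proof, the passage from many intersections to few disjoint families follows the method of Kleitman and Winston [9] and of Ajtai, Chvátal, Newborn and Szemerédi [1].

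**Lemma 2.** Let $V$ be a cube with $|V|\le1$, and let $0<v\le1$. There is a finite set $\mathcal N$ of invertible affine maps $T$, with $|T(B)|\le2v$, having the following properties.

(i) For each convex $A\subset V$ with $v\le|A|\le2v$ there is $T\in\mathcal N$ such that $T(\frac12B)\subset A\subset T(2dB)$.

(ii) Let $N_r$ be the number of $r$-element subsets of $\mathcal N$ whose ellipsoids $E_T=T(\frac12B)$ are pairwise disjoint. Then

$$\sum_{r\ge0}N_rw^r\le\exp(Cw^\alpha/v)\quad\text{for all }w>0, \tag{10}$$

where $C$ and $\alpha>0$ depend only on $d$.

*Proof.* For an affine map put $\|S\|=\sup_{x\in B}|Sx|$. This bounds both $|S0|$ and the norm of the linear part of $S$. Call $S,S'$ *near* if $S^{-1}S'$ and $S'^{-1}S$ are both within $1/4$ of the identity. Nearness is preserved under composition on the left with an invertible affine map.

Suppose that no two maps of a family are near, and that the maps and the inverses of their linear parts have norm at most $R$, where $R\ge1$. Then any two are more than $1/(4R)$ apart. Comparing volumes in the space of affine maps, we see that the family has at most

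$$CR^{2d(d+1)} \tag{11}$$

members.

Consider the maps with $T(B)\subset V$ and $d^{-d}v\le|T(B)|\le2v$. Let $\mathcal N$ be a maximal family of them, no two of which are near. It is finite by (11). By John's theorem [8], each $A$ in (i) satisfies $T'(B)\subset A\subset T'(d\bar B)$ for some affine $T'$, and this $T'$ is among the maps considered. Any $T\in\mathcal N$ near $T'$ satisfies (i).

For (ii), fix $T\in\mathcal N$ and $0<a\le1$. Suppose that $|E_T\cap E_{T'}|\ge av$, and put $S=T^{-1}T'$. Then $|\frac12B\cap S(\frac12B)|\ge ca$, so the least singular value of the linear part of $S$ is at least $ca$. As $|\det S|\le2d^d$, the largest is at most $Ca^{1-d}$. Since $S(\frac12B)$ meets $\frac12B$, we may apply (11) to these maps $S$ with $R=Ca^{-d}$. Thus

$$\#\{T'\in\mathcal N:|E_T\cap E_{T'}|\ge av\}\le Ca^{-\beta},\qquad\beta=2d^2(d+1). \tag{12}$$

Let $U\subset\mathcal N$ have $u\ge1$ members. The ellipsoids lie in $V$ and have volumes between $cv$ and $v$. By the Cauchy–Schwarz inequality,

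$$\sum_{T,T'\in U}|E_T\cap E_{T'}|\ge c(uv)^2.$$

Hence some $T\in U$ has $\sum_{T'\in U}|E_T\cap E_{T'}|/v\ge cuv$. By (12), the $i$th largest term of this sum is at most $Ci^{-1/\beta}$. If $E_T$ meets exactly $k$ ellipsoids of $U$, itself included, it follows that $Ck^{1-1/\beta}\ge uv$. Therefore

$$k\ge g(u):=\max\{1,\ c(uv)^{\beta/(\beta-1)}\}. \tag{13}$$

Let $Z(U)$ be the sum in (10) restricted to subsets of $U$. Put

$$\varphi(u)=\frac{\log(1+wg(u))}{g(u)},\qquad\Phi(u)=\sum_{i=1}^u\varphi(i),$$

and note that $\varphi$ is nonincreasing. We show by induction that $Z(U)\le e^{\Phi(u)}$, the case $u=0$ being trivial. Separate the subsets according to whether they contain the map $T$ just found. With $g=g(u)$ and $y=e^{-\varphi(u)}$ we get

$$Z(U)\le e^{\Phi(u-1)}+we^{\Phi(u-k)}\le e^{\Phi(u)}(y+wy^g).$$

Since $wy^g=(1-y^g)/g\le1-y$, the induction is complete.

Finally take $\alpha=1/(2\beta)$, so that $(1-\alpha)\beta/(\beta-1)>1$. The inequality $\log(1+z)\le z^\alpha/\alpha$ gives

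$$\Phi(u)\le\frac{w^\alpha}\alpha\int_0^\infty g(z)^{\alpha-1}dz\le Cw^\alpha/v.$$

This proves (10). ∎

**Lemma 3.** Let $f\le b$ on a cube $V$ with $|V|\le1$, and let $0<\varepsilon<1$. There are $C$ and $c_0\in(0,1]$, depending only on $d,b,\varepsilon$, such that with probability one the following holds for all large $n$ and all $s\ge1$. Every family of pairwise disjoint convex Borel sets $A\subset V$ satisfying

$$|A|\ge s/n,\qquad|\mu_n(A)-\mu(A)|>\varepsilon|A| \tag{14}$$

has total volume at most $C(e^{-c_0s}+n^{-1}\log^2n)$.

*Proof.* First let $s\le n$ be a power of two, put $v=s/n$, and consider only sets with $v\le|A|\le2v$. Associate with each a map $T$ as in Lemma 2(i).

We approximate by a grid, as in Ranga Rao [12]. Divide $[-2d,2d)^d$ into cubes of side $h$. The cubes which meet both a convex subset of $2dB$ and its complement lie within $h\sqrt d$ of its boundary, so their total volume is at most $Ch$. Map the grid by $T$ and intersect it with $V$. For a small $h=h(d,b,\varepsilon)$ we obtain sets

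$$A^-\subset A\subset A^+\subset V,\qquad\mu(A^+\setminus A^-)\le\varepsilon v/2.$$

For given $T$, each of $A^-,A^+$ has at most $M=M(d,b,\varepsilon)$ possible values.

Suppose that $r$ disjoint sets $A_i$ satisfy (14), with deviations of the same sign. Put $G=\bigcup A_i^+$ if the sign is positive and $G=\bigcup A_i^-$ otherwise. Then

$$|\mu_n(G)-\mu(G)|>\varepsilon rv/2,\qquad\mu(G)\le(2b+1)rv. \tag{15}$$

The ellipsoids associated with the $A_i$ are disjoint, so $G$ belongs to a nonrandom list of at most $2N_rM^r$ sets. By (6), each member satisfies (15) with probability at most $2e^{-3\gamma rs}$, where $\gamma=\gamma(b,\varepsilon)>0$.

Choose $s_0\ge1$ with $M\le e^{\gamma s_0}$. For $s\ge s_0$, (10) with $w=e^{-\gamma s}$ bounds the total probability by

$$4\exp(Cne^{-\alpha\gamma s}-\gamma rs).$$

Let $r$ be the least integer with $\gamma rs\ge Cne^{-\alpha\gamma s}+3\log n$. The bound is then at most $4n^{-3}$. By the Borel–Cantelli lemma, almost surely for large $n$, there are fewer than $r$ sets of each sign, for every power of two $s\in[s_0,n]$. Their total volume is at most

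$$4(r-1)s/n\le C(e^{-\alpha\gamma s}+n^{-1}\log n).$$

For a general $s\ge2s_0$, sum this bound over the powers of two in $(s/2,n]$. For $s<2s_0$ it suffices to enlarge $C$. ∎

## 3. PROOF OF THEOREM 1

We begin by putting the three series in dyadic form. Write

$$\kappa_j=m_{2^j}/2^j,\qquad\psi(u)=u\log(e+1/u).$$

The function $\psi$ is increasing and $\psi(2u)\le2\psi(u)$. Also $\kappa_{j-1}/2\le m_n/n\le2\kappa_j$ when $2^{j-1}<n\le2^j$. Hence (3), (4) and (5) are respectively equivalent to

$$\sum\kappa_j\log j<\infty,\qquad\sum\psi(\kappa_j)<\infty,\qquad\sum\kappa_j<\infty. \tag{16}$$

The implications between them follow from $u\le\psi(u)\le\psi(j^{-2})+u\log(e+j^2)$. In this section $m_n=C_{nt}$.

Nesting is used in two ways. First,

$$Q_n(x)\to f(x)\quad\text{for a.e. }x. \tag{17}$$

To see this, let $g\ge0$ be integrable. The set where some cell average of $g$ exceeds $\varepsilon$ is the disjoint union of the cells on which this first happens, so its measure is at most $\varepsilon^{-1}\int g$. The averages of a continuous function converge to it a.e. by (2). Approximating $f$ in $L_1$ by continuous functions gives (17).

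Second, we have the following covering property.

(M) Any collection of cells from $K_1,\ldots,K_n$ contained in $V_t$ has a disjoint subcollection, with the same union, of at most $C_{nt}$ cells.

Indeed, its maximal members are disjoint, and each contains a cell of $K_n$.

We now work on the event where Lemmas 1 and 3 hold for all rational $\varepsilon$ and all cubes with rational vertices, of volume at most one, on which $f$ is bounded. This event has probability one and does not depend on $(K_n)$.

(a) Fix $t$ and $\varepsilon$. By (M), the cells of $K_1,\ldots,K_{2^j}$ which lie in $V_t$ and have volume less than $L2^{-j}\log j$ cover a set of measure at most $L\kappa_j\log j$. These measures are summable. For a.e. $x$ in the interior of $V_t$, Lemma 1 therefore applies to $I_n(x)$ for all large $n$, and

$$|f_n(x)-Q_n(x)|\le\varepsilon(1+Q_n(x)).$$

Since $t$ and $\varepsilon$ are arbitrary, (a) follows from (17).

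(b) Fix $\varepsilon$ and one of the cubes $V$, with $f\le b$ on $V$ and $V\subset V_t$. Let $W_j$ be the union of all cells $A\subset V$ which, for some $2^{j-1}<n\le2^j$, belong to $K_n$ and satisfy

$$|\mu_n(A)-\mu(A)|>2\varepsilon|A|. \tag{18}$$

By (M), $W_j$ is a disjoint union of at most $2^j\kappa_j$ such cells.

Choose a power of two $q\ge(b+\varepsilon)/\varepsilon$, and for large $j$ put $n_i=2^{j-1}(1+i/q)$, $0\le i\le q$. When $n_i\le n\le n_{i+1}$,

$$(1-1/q)\mu_{n_i}(A)\le\mu_n(A)\le(1+1/q)\mu_{n_{i+1}}(A).$$

So (18) implies $|\mu_{n_i}(A)-\mu(A)|>\varepsilon|A|$ for some $i$.

The cells of volume less than $s2^{1-j}$ contribute at most $2s\kappa_j$ to $|W_j|$. To the others we apply Lemma 3 at the times $n_i$. For large $j$ and all $s\ge1$ this gives

$$|W_j|\le2s\kappa_j+C(e^{-c_0s}+j^22^{-j}).$$

With $s=c_0^{-1}\log(e+1/\kappa_j)$ we obtain

$$|W_j|\le C(\psi(\kappa_j)+j^22^{-j}).$$

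The right side is summable. Thus, for a.e. $x$ in the interior of $V$, $|f_n(x)-Q_n(x)|\le2\varepsilon$ for all large $n$. Together with (17), this proves Theorem 1. ∎

## 4. PROOFS OF THEOREMS 2 AND 3

We first describe a scheme used for both counterexamples. Replacing $m_n$ by $\min(m_n,n)$ preserves divergence of the series, since either finitely many terms change or the new $\kappa_j$ is at least $1/2$ infinitely often. So assume $\kappa_j\le1$. Divergence also implies $m_n\to\infty$.

Let $\mathcal J$ be the set of $j$ at which $\lfloor\log_2m_{2^j}\rfloor$ increases. Then

$$\sum_{i\in\mathcal J,\ i\le j}m_{2^i}\le4m_{2^j}. \tag{19}$$

If $j\in\mathcal J$ and $j+1,\ldots,j+i\notin\mathcal J$, then $\kappa_{j+i}\le2^{1-i}\kappa_j$ and $\psi(\kappa_{j+i})\le i2^{1-i}\psi(\kappa_j)$. Divergence of $\sum\kappa_j$ or $\sum\psi(\kappa_j)$ therefore persists when $j$ is restricted to $\mathcal J$.

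Starting from the single cell $R^d$, we refine in rounds $l=1,2,\ldots$. Each round occupies a finite nonrandom stretch of $\mathcal J$. Its members are called stages, and stage $j$ takes place at time $n=2^j$. All cuts produce intervals closed on the left.

At the first stage of round $l$, cut by all the hyperplanes $x_i=k2^{-l}$, $|k|\le l2^l$. These cuts ensure (2), and divide $H_l=[-l,l)^d$ into cubes.

The *slabs* of stage $j$ are obtained by dividing these cubes, perpendicularly to the first axis, into equal parts of volume $h_j$. Here the $h_j$ are nonincreasing powers of two, tending to zero for fixed $l$. A slab is *free* if it does not lie in one selected earlier in the round. At stage $j$ we select at most

$$p_j=\lfloor\theta m_{2^j}\rfloor$$

free slabs and make them cells, where $0<\theta=\theta_l\le1/16$.

The number of cells just after the grid is inserted has a nonrandom bound determined by the earlier rounds. We start round $l$ so late that this bound is at most $m_n/2$, that $p_j\ge1$, and that all earlier cuts lie along boundaries of the new slabs. Each selection then adds at most two cells. By (19), the total never exceeds $m_n$. The round ends as soon as the sum of $p_jh_j$ over its stages exceeds $|H_l|$.

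*Proof of Theorem 2.* In round $l$, define $\tau$ and $a$ by

$$\tau=\frac1{l|H_l|},\qquad\frac1{2a}=2l\log(4l/\tau)+1.$$

Choose $\theta\le1/16$ so small that

$$a\log(1/\pi)\ge2,\qquad\frac{\sqrt\pi}{la\log(1/\pi)}\ge2\pi\qquad\text{for }0<\pi\le\theta. \tag{20}$$

Put $\pi_j=\theta\kappa_j$, and let $h_j$ be the largest power of two not exceeding $a2^{-j}\log(1/\pi_j)$. This is nonincreasing because $\pi_{j+1}\ge\pi_j/2\ge\pi_j^2$, and tends to zero because $\pi_j\ge\theta2^{-j}$. Moreover $p_jh_j\ge a\theta\psi(\kappa_j)/4$, so the round is finite.

At stage $j$ write $n=2^j$ and $s=nh_j\ge1$. Call a slab *heavy* if it contains at least $ls$ of $X_{n/2+1},\ldots,X_n$. Select the first $p_j$ free heavy slabs in a fixed order, or all of them if there are fewer. This rule does not involve $f$, and $f_n\ge l$ on each selected slab.

Call a slab *rich* if its $\mu$-measure is at least $\tau h_j$. For $p\le1/2$ and $1\le k\le N$, a binomial $(N,p)$ variable equals $k$ with probability at least $(Np/k)^ke^{-2Np}$. Take $N=n/2$, $p=\tau h_j$ and $k=\lceil ls\rceil\le2ls$; the restrictions hold if the round starts late enough. A rich slab is thus heavy with probability at least

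$$(\tau/4l)^{2ls}e^{-s}=e^{-s/(2a)}\ge\sqrt{\pi_j}.$$

Condition on $X_1,\ldots,X_{n/2}$, which determine the free slabs. Suppose that the free rich slabs have total volume at least $1/l$. The number of heavy ones among them then has mean

$$\lambda\ge\frac{n\sqrt{\pi_j}}{la\log(1/\pi_j)}\ge\max\{2p_j,\ n^{1/3}\}.$$

The last inequality follows from (20) and $\pi_j\ge\theta/n$, again provided the round starts late enough. Increasing functions of distinct multinomial counts have nonpositive covariance [7], so the variance is at most $\lambda$. The conditional probability that fewer than $p_j$ slabs are selected is therefore at most $4/\lambda\le4\cdot2^{-j/3}$.

These bounds are summable over all stages of all rounds. Almost surely, in every sufficiently late round, fewer than $p_j$ slabs can be selected only when the free rich slabs have volume less than $1/l$. Such a stage occurs, because the selected slabs are disjoint and $\sum p_jh_j>|H_l|$. The slabs which are not rich have total $\mu$-measure at most $\tau|H_l|=1/l$. Hence the set of points not selected in round $l$ has $\mu$-measure at most

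$$\mu(R^d\setminus H_l)+1/l+\sup_{|A|\le1/l}\mu(A).$$

This tends to zero. Thus $\mu$-a.e. point is selected in infinitely many rounds, and Theorem 2 follows. ∎

*Proof of the Corollary.* Sufficiency is Theorem 1(a). If (4) holds, then $\kappa_j$ is nonincreasing and summable, so $\kappa_j=O(1/j)$ and $\kappa_j\log j=O(\psi(\kappa_j))$. Failure of (3) thus implies failure of (4), and Theorem 2 applies. ∎

*Proof of Theorem 3.* (a) Take $m_n=C_{nt}$. The distinct cells of $K_1,\ldots,K_{2^j}$ lying in $V_t$ form a forest under inclusion, in which each internal node has at least two children. There are therefore at most $2^{j+1}\kappa_j$ of them. For each such cell of positive volume, Kolmogorov's inequality gives

$$P\{(7)\text{ fails for some }2^{j-1}<n\le2^j\}\le\frac{4\mu(A)}{\varepsilon^22^j(|A|+\mu(A))^2}\le\frac1{\varepsilon^22^j|A|}.$$

The cells for which this happens cover a set of expected volume at most $2\kappa_j/\varepsilon^2$. Almost surely these volumes are summable, and we conclude as in Theorem 1(a).

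(b) Use the scheme with $\theta=1/16$ and $h_j=2^{-j-l}$, selecting the first $p_j$ free slabs, or all that remain. Since $p_jh_j\ge2^{-l}\kappa_j/32$, round $l$ is finite and covers $H_l$. When a slab is selected, the value of $f_n$ on it is an integer multiple of $2^l$. Every $x$ is selected in all large rounds, which excludes a finite positive limit. ∎

## 5. CONVEX CELLS AND UNBOUNDED DENSITIES

Theorem 1(a) places no condition on $f$. We now show that it does not extend to convex cells in all dimensions, even when they arise by successive hyperplane cuts.

**Theorem 4.** Let $d\ge6$. There are a density $f$ on $[0,1]^d$ and nested shrinking data-based partitions of $R^d$ into at most $m_n$ convex cells, with $m_n$ nondecreasing and satisfying (3), such that with probability one $\limsup f_n(x)=\infty$ for a.e. $x\in[0,1]^d$.

We use the following result of Csikós, Kupavskii and Mustafa [3]. There is $c>0$ such that, for arbitrarily large $k$, some set $Y\subset R^4$ of $N=\lfloor ck\log k\rfloor$ points has the property that each of its subsets is the intersection of $Y$ with a union of at most $k$ half-spaces.

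We may assume $Y\subset(0,1)^4$. We fix a finite list of half-spaces sufficient for all subsets, and write them as $\{\ell>0\}$. Here $\ell$ is affine, does not vanish on $Y$, and satisfies $|\ell|\le1$ on $[0,1]^4$.

*Proof.* Again we start from one cell and proceed in rounds. All parameters are nonrandom and are chosen round by round.

Round $l$ begins by cutting along the hyperplanes $x_i=p2^{-g}$, $|p|\le l2^g$, where $g$ increases with $l$. This divides $[0,1)^d$ into $M=2^{gd}$ cubes. The number of oblique hyperplanes used in earlier rounds has a nonrandom bound. We choose $g$ so large that the cubes they meet have total volume at most $2^{-l}$. The other cubes are called *clean*, and each of them is a cell. The number of cells is now at most some $T$ which does not depend on the value of $k$ chosen below.

Put $J=24\,l\,2^l$, $\delta=1/(4JN)$, and

$$r_i=2^i\lfloor N/2^{J+2}\rfloor,\qquad n_i=2^{l+3}Mr_i,\qquad1\le i\le J.$$

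The stages of the round take place at times $n_1,\ldots,n_J$, the grid being inserted at time $n_1$. For fixed $l$ and $M$, $n_1$ is of order $k\log k$. Hence we can choose $k$ so that $n_1$ comes after all earlier stages and

$$MJ/r_1\le2^{-l},\qquad(T+MJk)\sum_{n\ge n_1}n^{-2}\log\log n\le2^{-l}. \tag{21}$$

Rescale each of the $M$ cubes to $[0,1)^d$, and write its first six coordinates as $(w,y,z)$, $w\in R^4$. Define

$$F_\lambda=(1-\lambda)y-\lambda z,\qquad0\le\lambda\le1.$$

To each $\xi\in Y$ attach a *spot*: the points of the cube with $|w-\xi|<\rho$ and $y,z<\rho$. Choose $\rho$ so small that the spots are disjoint and congruent, and that on each spot every listed $\ell$ has constant sign and satisfies $\delta|\ell|>\rho$. For every $\lambda$, the half-space

$$\{F_\lambda\le\delta\ell(w)\} \tag{22}$$

then contains the spot of $\xi$ if $\ell(\xi)>0$, and misses it otherwise. Let $f^{(l)}$ be the uniform density on all $MN$ spots, and put $f=\sum_{l\ge1}2^{-l}f^{(l)}$.

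In each clean cube, start with $\lambda=0$ and call the whole cube the remainder. At time $n_i$ choose, in a fixed order, $r_i$ spots of the remainder which contain observations. If this is impossible, leave the cube alone for the rest of the round. Otherwise take the at most $k$ functions $\ell$ which pick out the chosen spots, and treat them in turn. If $\ell$ is positive on $\nu\ge1$ spots of the remainder, increase $\lambda$ by $\nu/(Jr_i)$ and split off the part of the remainder in (22) as a new cell. If there is no such spot, skip $\ell$.

All cells remain convex, and each stage increases $\lambda$ by exactly $1/J$. Until the next round there are at most $T+MJk$ cells. Let $m_n$ be one plus the sum of these bounds over the rounds begun by time $n$. Then (21) gives (3).

We check that the choices are possible. While fewer than $N/2$ spots of a cube have been hit, the next observation hits a new one with conditional probability at least $2^{-l-1}/M$. Since $2r_i\le N/2$, we may compare with a binomial variable of mean $4r_i$. By Chebyshev's inequality, at least $2r_i$ spots are hit by time $n_i$, except with probability at most $1/r_i$. Fewer than $r_i$ were removed at earlier stages. By (21) and the Borel–Cantelli lemma, almost surely all stages succeed in all clean cubes for all large $l$.

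Consider a cut which raises the parameter from $\lambda'$ to $\lambda$. The new cell lies in $\{F_{\lambda'}\ge-\delta,\ F_\lambda\le\delta\}$. In the rescaled cube, the wedge $\{F_{\lambda'}\ge0\ge F_\lambda\}$ has volume at most $2(\lambda-\lambda')$, and each of the two bordering strips has volume at most $2\delta$. Since $4\delta\le\lambda-\lambda'$, the true volume of the cell is at most $3\nu/(Jr_iM)$. It contains at least $\nu$ observations, so on it

$$f_{n_i}\ge\frac{Jr_iM}{3n_i}=l.$$

At the end of the round $\lambda=1$, and the remainder lies in $\{z\le\delta\}$. Thus $f_n(x)\ge l$ at some time of round $l$, for all $x\in[0,1]^d$ outside a set of volume at most $2^{-l}+\delta\le2^{1-l}$. These volumes are summable, and Theorem 4 is proved. ∎

*Remark.* Two points are not settled here. One is whether the restriction on $f$ in Theorem 1(b) is needed when $d\le5$. The other is whether (4) can replace (3) in Theorem 1(a) for all densities; the two conditions agree when $m_n/n$ is nonincreasing.
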